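# Polarimetric phase retrieval below the oversampling condition: sharp uniqueness and an algebraic algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how many frequencies and polarizers are needed in polarimetric phase retrieval. For a bivariate signal of length $N$, the known uniqueness criterion requires $M\ge 2N-1$ frequencies. We describe all ambiguities, for every $M$, by a two-term polynomial factorization. We deduce that every signal with coprime components is determined by almost every set of $M\ge 4N/3$ frequencies. A prescribed set of frequencies, such as the Fourier grid, determines almost every signal if and only if $M\ge 4N/3$. For $K$ components the threshold is $2KN/(2K-1)$, and we compute the exact codimension of the set of signals that lose information to undersampling. Up to conjugate reflection, three polarizers have the same threshold as four. As a result, at most $4N+3$ intensities determine almost every signal, whereas no design can use fewer than $4N$. Finally, we give a linear-algebraic reconstruction for $M\ge\frac45(2N-1)$.

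## 1. Introduction

Fourier phase retrieval asks for a signal whose spectrum is known only in modulus. In one dimension the answer is usually not unique, because roots of the generating polynomial can be reflected across the unit circle without changing the data [3]. Polarization offers a physical remedy. The field has two components, and measuring its spectrum behind several polarizers reveals their relative phase. This is used, for instance, to characterize attosecond pulses [4].

Raz, Dudovich and Nadler [5] and Jaganathan and Hassibi [6] obtained uniqueness results for signals with coprime components. Flamant, Usevich, Clausel and Brie [1] introduced the general polarimetric model and found the exact criterion: the solution is unique if and only if the greatest common divisor (GCD) of the components has all its roots on the unit circle. They later extended it to $K$ components [2]. With three intensities per frequency, uniqueness up to conjugate reflection goes back to Beinert and Plonka [3], and an algorithm was given in [7].

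These results start from the complete correlation functions, which take $M\ge2N-1$ frequencies to interpolate. This means $8N-4$ intensities with four polarizers, or $6N-3$ with three. The related problem of blind gain calibration, studied for generic subspaces in [8], also leads to $M\ge 2N-1$ for two components. On the other hand, $4N$ *generic* intensity measurements determine almost every vector of $\mathbb C^{2N}$ [9, 10], and Xu [11] recently proved that fewer never do. Polarimetric measurements are far from generic. To our knowledge, no uniqueness theorem was available for them when $M<2N-1$.

This work removes the oversampling assumption. We first characterize, for every $M$ and $K$, all pairs of signals with the same data (Theorem 2). We then extend the criterion of [1, 2]: for *every* signal whose GCD has degree $D$, it remains valid for almost every choice of
$$M\ \ge\ \max\{4N/3,\ 2D+1\}$$
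frequencies (Theorem 3). Neither term can be lowered in general. For *every* prescribed set of frequencies, we show that almost all signals are determined exactly when $(2K-1)M\ge 2KN$ (Theorem 4). We also settle almost everywhere uniqueness for every family of polarizers (Theorem 5). Finally, we recover the missing correlations from a linear system when $M\ge\frac45(2N-1)$ (Theorem 6). All results concern noiseless data.

Three of our tools are borrowed. The recursion in Lemma 1 is a real form of a classical construction in rational interpolation [12, 13]. Counting the dimension of ambiguous pairs is a standard method in phase retrieval [9, 14]. Non-uniqueness below the threshold uses the parity argument of [11], which also appears in rigidity theory [15].

Section 2 presents the model, Section 3 the uniqueness results, and Section 4 the reconstruction method. Section 5 concludes, and two appendices complete the proof of Theorem 4.

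## 2. Polarimetric model with arbitrary frequencies

### 2.1. General formulation

Throughout, $N\ge2$ and $K\ge2$. We identify a signal $\mathbf x[0],\dots,\mathbf x[N-1]\in\mathbb C^K$ with the vector polynomial
$$\mathbf X(z)=(X_1(z),\dots,X_K(z))^\top=\sum_{n=0}^{N-1}\mathbf x[n]z^n .$$
The frequencies are $M\ge1$ distinct points $z_1,\dots,z_M$ of the unit circle $\mathbb T$, called *nodes*. The setting of [1] is $z_m=e^{-2\pi i m/M}$. For $K=2$ and nonzero polarizers $\mathbf b_1,\dots,\mathbf b_P\in\mathbb C^2$, polarimetric phase retrieval is the problem
$$\text{find }\mathbf X\text{ given }y_{m,p}=|\mathbf b_p^\top\mathbf X(z_m)|^2,\qquad 1\le m\le M,\quad 1\le p\le P.\tag{PPR}$$

### 2.2. Relation with spectral matrices

For any $K$, consider the problem
$$\text{find }\mathbf X\text{ given }\mathbf F[m]=\mathbf X(z_m)\mathbf X(z_m)^{\mathsf H},\qquad 1\le m\le M,\tag{BPR}$$
which for $K=2$ is the bivariate phase retrieval problem of [1]. Two signals $\mathbf X,\mathbf Y$ have the same spectral matrices $\mathbf F[m]$ if and only if, for some $\mathbf u\in\mathbb T^M$,
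$$\mathbf Y(z_m)=u_m\mathbf X(z_m),\qquad 1\le m\le M.\tag{1}$$
We write $\mathcal V_{\mathbf u}$ for the complex vector space of pairs $(\mathbf X,\mathbf Y)$ satisfying (1).

**Proposition 1.** *Let $r$ be the dimension of the real span of the matrices $\mathbf b_p\mathbf b_p^{\mathsf H}$.*

1. *If $r=4$, then PPR is equivalent to BPR [1, Proposition 1].*
2. *If $r=3$, then after an invertible linear change of components the data are equivalent to the matrices $\operatorname{Re}\mathbf F[m]$.*
3. *If $r\le2$, then after such a change the data depend only on $|X_1(z_m)|$ and $|X_2(z_m)|$.*

*Proof.* We have $y_{m,p}=\operatorname{Tr}(\overline{\mathbf b}_p\mathbf b_p^\top\mathbf F[m])$. The data at a node therefore amount to $r$ independent linear forms on Hermitian matrices, which gives the first claim.

Suppose that $\mathbf b_1,\mathbf b_2,\mathbf b_3$ are pairwise non-collinear. Rescale them so that $\mathbf b_3=\mathbf b_1+\mathbf b_2$, and take $\mathbf b_1^\top\mathbf X$ and $\mathbf b_2^\top\mathbf X$ as new components. The three intensities become $|X_1|^2$, $|X_2|^2$ and $|X_1+X_2|^2$. They are independent forms, equivalent to $\operatorname{Re}\mathbf F[m]$. This proves the second claim. It also shows that $r\le2$ allows at most two directions of polarizers, which proves the third. ∎

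### 2.3. Trivial ambiguities

A global phase factor never changes the data. We say that $\mathbf X$ is *determined* if the only solutions are $e^{i\phi}\mathbf X$.

When $r=3$, we use the components of Proposition 1. The conjugate reflection $\widetilde{\mathbf X}(z)=z^{N-1}\overline{\mathbf X(1/\bar z)}$ has spectral matrices $\overline{\mathbf F[m]}$, so it is then a second trivial ambiguity.

## 3. Uniqueness and two-term polynomial factorization

### 3.1. Polynomials and the oversampled case

Let $\mathcal P_n$ be the space of complex polynomials of degree at most $n$, with $\mathcal P_n=\{0\}$ for $n<0$. As in [1], an element of $\mathcal P_n$ of degree $n-k$ has a root of multiplicity $k$ at infinity. The GCD of the components of a signal, and its degree $D$, take such roots into account. A signal is *coprime* if $D=0$. Almost every signal is coprime.

The correlation polynomial $\boldsymbol\Gamma_{\mathbf X}=\mathbf X\widetilde{\mathbf X}^\top$ has entries in $\mathcal P_{2N-2}$ and satisfies $\boldsymbol\Gamma_{\mathbf X}(z_m)=z_m^{N-1}\mathbf F[m]$. The result that we extend is the following.

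**Theorem 1** ([1, Theorems 2 and 3], [2, Theorem 25 and Corollary 31])**.** *Let $\mathbf X\neq0$ have GCD $Q$. Let $k_1,\dots,k_s$ be the multiplicities of the root pairs $(\beta,1/\bar\beta)$ of $Q\widetilde Q$ off $\mathbb T$. Up to global phase, exactly $\prod_j(k_j+1)$ signals $\mathbf Y$ satisfy $\boldsymbol\Gamma_{\mathbf Y}=\boldsymbol\Gamma_{\mathbf X}$. In particular, there is only one if and only if all roots of $Q$ lie on $\mathbb T$.*

We call $\mathbf X$ *aliased* for the given nodes if some $\mathbf Y$ has the same spectral matrices but $\boldsymbol\Gamma_{\mathbf Y}\ne\boldsymbol\Gamma_{\mathbf X}$. If $\mathbf X$ is not aliased, Theorem 1 describes all solutions of BPR. For $M\ge2N-1$ no signal is aliased, by interpolation. This fails for every smaller $M$.

**Example 1.** Let $K=2$ and $M\le2N-2$. Split the nodes into two sets of at most $N-1$ points. Choose coprime $X_1,X_2$ that vanish on the first and second set, respectively. Then all the signals $(X_1,e^{i\phi}X_2)^\top$ have the same spectral matrices.

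Below $2N-1$, a uniqueness theorem must therefore exclude some nodes or some signals. We prove one theorem of each kind, using two conventions.

*Real variable.* Choose $\alpha$ such that $e^{2i\alpha}$ is not a node. Put $\zeta=e^{i\alpha}(t-i)$ and $\bar\zeta=e^{-i\alpha}(t+i)$. The substitution
$$\sum_{k=0}^n a[k]z^k\ \longmapsto\ \sum_{k=0}^n a[k]\,\zeta^k\bar\zeta^{\,n-k}$$
is a linear bijection of $\mathcal P_n$ and respects products. It moves roots according to the Möbius map $z=\zeta/\bar\zeta$, under which $\mathbb T$ corresponds to $\mathbb R\cup\{\infty\}$. Conjugate reflection becomes conjugation of the coefficients, denoted $\overline A$. The nodes become distinct real numbers $t_m$, and each sample $\mathbf X(z_m)$ is multiplied by a nonzero scalar independent of the signal.

In the rest of Section 3 we work in the variable $t$ and keep the same letters. Thus $\boldsymbol\Gamma_{\mathbf X}=\mathbf X\overline{\mathbf X}^\top$. We set $\Pi(t)=\prod_m(t-t_m)$.

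*Dimension.* Dimensions are real unless stated otherwise. All sets that we count are semialgebraic by the Tarski–Seidenberg theorem, and we use two standard facts [16]. First, if a semialgebraic map from $\mathcal A$ onto $\mathcal B$ has fibers of dimension at most (at least) $k$, then $\dim\mathcal A$ is at most (at least) $\dim\mathcal B+k$. Second, a semialgebraic set of positive codimension has measure zero, and any other has an interior point. We write $x_+=\max(x,0)$.

### 3.2. Ambiguities as a two-term factorization

For polynomials $A_1,A_2$, define
$$[A_1,A_2]=\frac{\overline A_1A_2-A_1\overline A_2}{2i}.$$
This bracket has real coefficients, is antisymmetric, and is bilinear over $\mathbb R[t]$. A *node pair of type* $(\mu_1,\mu_2)$ is a pair $(A_1,A_2)\in\mathcal P_{\mu_1}\times\mathcal P_{\mu_2}$ with
$$\mu_1\le\mu_2,\qquad\mu_1+\mu_2=M,\qquad[A_1,A_2]=\Pi .$$
The values $A_1(t_m)$ and $A_2(t_m)$ are linearly dependent over $\mathbb R$. They are not both zero, because $t_m$ is a simple root of $\Pi$. Hence there is a unique $\mathbf u\in\mathbb T^M$, the *phase vector* of the pair, such that
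$$\overline A_j(t_m)=u_mA_j(t_m),\qquad j=1,2,\quad 1\le m\le M.\tag{2}$$

**Lemma 1.** *Let $M\ge0$. Every $\mathbf u\in\mathbb T^M$ is the phase vector of a node pair. The phase vectors of pairs of type $(\mu_1,\mu_2)$ form a set of dimension at most $M-(\mu_2-\mu_1-1)_+$.*

*Proof.* For $M=0$, take $(1,i)$. Suppose that $(A_1,A_2)$ has been constructed for the first $M-1$ nodes. Choose $v$ with $v^2=u_M$ and set $\rho_j=\operatorname{Im}(vA_j(t_M))$. Condition (2) at $t_M$ means $\rho_j=0$. Take as the new pair
$$\big(A_1,\ (t-t_M)A_2\big)\ \text{ if }\rho_1=0,\qquad\Big((t-t_M)A_1,\ A_2-\frac{\rho_2}{\rho_1}A_1\Big)\ \text{ otherwise.}$$
It satisfies (2) at all $M$ nodes, and its bracket has been multiplied by $t-t_M$. Since $\mu_1\le\mu_2$, exactly one degree bound has increased by one. If the bounds are now out of order, replace $(A_1,A_2)$ by $(A_2,-A_1)$.

For the second claim, note that $A_1\ne0$. Fix the set of nodes where it vanishes, and let $e$ be their number. Up to a positive factor, $A_1$ depends on $2(\mu_1+1-e)-1$ real parameters, and it determines $u_m$ at all other nodes. Adding the $e$ remaining phases gives at most $2\mu_1+1=M-(\mu_2-\mu_1-1)$ parameters. The dimension is also at most $M$. ∎

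We can now describe all ambiguities, with no assumption on $M$.

**Theorem 2 (Two-term factorization).** *Two signals $\mathbf X,\mathbf Y$ have the same spectral matrices if and only if there are a node pair $(A_1,A_2)$, of some type $(\mu_1,\mu_2)$, and vectors $\mathbf U_j\in\mathcal P_{N-1-\mu_j}^K$ such that*
$$\mathbf X=A_1\mathbf U_1+A_2\mathbf U_2,\qquad\mathbf Y=\overline A_1\mathbf U_1+\overline A_2\mathbf U_2.\tag{3}$$
*More precisely, for any node pair with phase vector $\mathbf u$, formula (3) defines an isomorphism from $\mathcal P_{N-1-\mu_1}^K\times\mathcal P_{N-1-\mu_2}^K$ onto $\mathcal V_{\mathbf u}$. Moreover,*
$$\boldsymbol\Gamma_{\mathbf X}-\boldsymbol\Gamma_{\mathbf Y}=2i\,\Pi\,\big(\mathbf U_2\overline{\mathbf U}_1^\top-\mathbf U_1\overline{\mathbf U}_2^\top\big).\tag{4}$$

*Proof.* By (2), every pair of the form (3) lies in $\mathcal V_{\mathbf u}$. Conversely, let $(\mathbf X,\mathbf Y)\in\mathcal V_{\mathbf u}$. Over the rational functions, system (3) has the unique solution
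$$\mathbf U_1=\frac{A_2\mathbf Y-\overline A_2\mathbf X}{2i\,\Pi},\qquad\mathbf U_2=\frac{\overline A_1\mathbf X-A_1\mathbf Y}{2i\,\Pi}.$$
Both numerators vanish at every node, by (1) and (2). Hence $\mathbf U_j$ is a polynomial of degree at most $N-1+(M-\mu_j)-M=N-1-\mu_j$. This proves the isomorphism, and the first assertion follows from Lemma 1. Expanding the two correlation polynomials gives (4). ∎

**Remark 1.** If $M\ge2N-1$, then $\mu_2\ge N$ and $\mathbf U_2=0$. Formula (3) reduces to $\mathbf X=A_1\mathbf U_1$, $\mathbf Y=\overline A_1\mathbf U_1$. This is the reflection of common roots that underlies Theorem 1. The second term in (3) accounts for every ambiguity created by undersampling.

### 3.3. General uniqueness result

The next theorem makes no genericity assumption on the signal.

**Theorem 3 (Every signal, almost all frequencies).** *Let $\mathbf X\ne0$ have a GCD $Q$ of degree $D$, and suppose that*
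$$3M\ge4N,\qquad M\ge2D+1 .$$
*The tuples of nodes for which $\mathbf X$ is aliased form a set of codimension at least $3M-4N+1$ in $\mathbb T^M$, and hence of measure zero. For all other tuples of distinct nodes, BPR has exactly the solutions counted in Theorem 1. In particular, it determines $\mathbf X$ if and only if all common roots of the components, in the variable $z$, lie on $\mathbb T$.*

*Proof.* Finitely many choices of $\alpha$ cover all tuples, so we fix $\alpha$ and count real nodes.

Write $\mathbf X=Q\mathbf R$. An invertible linear change of components does not affect aliasing. We may therefore assume that $R_1\ne0$ and that $R_1,R_2$ have no common root, including at infinity. Indeed, a generic combination of $R_2,\dots,R_K$ vanishes at none of the finitely many roots of $R_1$.

*Step 1: reduction to two components.* Suppose that $(\mathbf X,\mathbf Y)\in\mathcal V_{\mathbf u}$ and $X_1Y_2=X_2Y_1$. Coprimeness gives $(Y_1,Y_2)=S\,(R_1,R_2)$ with $S\in\mathcal P_D$, and then $S(t_m)=u_mQ(t_m)$ for all $m$. Thus $\mathbf Y-S\mathbf R$ vanishes at $M\ge N$ points and is zero. Likewise, $S\overline S-Q\overline Q$ vanishes at $M\ge 2D+1$ points and is zero. It follows that $\boldsymbol\Gamma_{\mathbf Y}=\boldsymbol\Gamma_{\mathbf X}$.

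It therefore suffices to count the tuples for which some solution has $X_1Y_2\ne X_2Y_1$. We discard the other components and write $\mathbf X\wedge\mathbf Y=X_1Y_2-X_2Y_1$. In (3), we have $\mathbf X\wedge\mathbf Y=-2i\,\Pi\,(\mathbf U_1\wedge\mathbf U_2)$.

Fix a type $(\mu_1,\mu_2)$ and put $a=\mu_2-\mu_1$. Let $\mathcal Z$ be the set of pairs $(A_1,A_2)\in\mathcal P_{\mu_1}\times\mathcal P_{\mu_2}$ such that

- the bracket $[A_1,A_2]$ has $M$ simple real roots;
- $\mathbf X=A_1\mathbf U_1+A_2\mathbf U_2$ for some $\mathbf U_j\in\mathcal P^2_{N-1-\mu_j}$ with $\mathbf U_1\wedge\mathbf U_2\ne0$.

By Theorem 2, each tuple to be counted consists of the roots of such a bracket, for one of finitely many types. The first condition forces $\deg A_1=\mu_1$.

*Step 2: the dimension of $\mathcal Z$.* Let $G$ be the ordinary monic GCD of $A_1$ and the two entries of $\mathbf U_2$. It divides $\mathbf X$, so there are finitely many possibilities. Fix $G$, of degree $e$, and count the triples $(\mathbf U_2,A_1,A_2)$.

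- The vector $\mathbf U_2$ is a nonzero multiple of $G$. It lies in a space of complex dimension $2(N-\mu_2-e)$.
- Given $\mathbf U_2$, the polynomial $A_1$ divides the nonzero polynomial $\mathbf X\wedge\mathbf U_2=A_1(\mathbf U_1\wedge\mathbf U_2)$. It lies on one of finitely many complex lines.
- Given both, $A_2$ satisfies $A_2\mathbf U_2\equiv\mathbf X\pmod{A_1}$. Two solutions differ by a multiple of $A_1/G$. So $A_2$ lies in an affine space of complex dimension $a+e+1$.

Since $2\mu_2=M+a$, these complex dimensions add up to $2N-M+2-e$. Hence
$$\dim\mathcal Z\le4N-2M+4.\tag{5}$$

*Step 3: five parameters do not move the nodes.* Let $(A_1,A_2)\in\mathcal Z$. If $a=0$, consider the pairs
$$e^{i\phi}(A_1,A_2)\,\mathbf T,\qquad\mathbf T\in GL_2(\mathbb R).$$
They belong to $\mathcal Z$, and their bracket is $\det\mathbf T\,[A_1,A_2]$. The polynomials $A_1,A_2$ are independent over $\mathbb C$, because $[A_1,cA_1]=\operatorname{Im}(c)A_1\overline A_1$ has no simple real root. These pairs therefore form a set of dimension five.

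If $a\ge1$, consider instead
$$e^{i\phi}(\rho_1A_1,\ \rho_2A_2+HA_1),\qquad\rho_1,\rho_2>0,\quad H\in\mathbb R[t],\ \deg H\le1 .$$
These pairs belong to $\mathcal Z$, with vectors $e^{-i\phi}(\mathbf U_1-H\mathbf U_2/\rho_2)/\rho_1$ and $e^{-i\phi}\mathbf U_2/\rho_2$. The degree bounds hold because $a\ge1$. Their bracket is $\rho_1\rho_2[A_1,A_2]$. The first entry determines $e^{i\phi}$ and $\rho_1$, the bracket then determines $\rho_2$, and the second entry determines $H$. So this set also has dimension five.

The map that sends a pair in $\mathcal Z$ to the increasing list of roots of its bracket thus has fibers of dimension at least five. By (5), its image has dimension at most
$$4N-2M-1=M-(3M-4N+1).$$
This proves the codimension bound. The remaining assertions follow from Theorem 1. ∎

**Remark 2 (Both conditions are needed).** Suppose that $M\le2D$ and that $Q$ has no root in $\mathbb R\cup\{\infty\}$. For small $\varepsilon>0$, the polynomial $Q\overline Q+\varepsilon\Pi$ is positive on $\mathbb R$, so it equals $S\overline S$ for some $S\in\mathcal P_D$. The signal $S\mathbf R$ shows that $\mathbf X$ is aliased, whatever the nodes. If instead $K=2$ and $3M<4N$, then Theorem 4 below and Fubini's theorem show that almost every signal is aliased for almost all nodes.

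### 3.4. Prescribed frequencies and the size of the exceptional set

In an experiment the frequencies are usually imposed by the detector. We now fix them arbitrarily and let the signal vary.

**Theorem 4 (All frequencies, almost every signal).** *Fix any $M$ distinct nodes and put*
$$\kappa=(2K-1)M-2KN+1 .$$

1. *If $\kappa\le0$, almost every signal is aliased.*
2. *If $\kappa\ge1$ and $M\le2N-2$, the aliased signals form a set of real codimension exactly $\kappa$.*

*Consequently, BPR determines almost every signal if and only if $(2K-1)M\ge2KN$. For $K=2$, this condition is $M\ge4N/3$.*

*Proof.* Let $\mathbf X$ be aliased, with $(\mathbf X,\mathbf Y)\in\mathcal V_{\mathbf u}$ and $\boldsymbol\Gamma_{\mathbf X}\ne\boldsymbol\Gamma_{\mathbf Y}$. After changing the global phase of $\mathbf Y$, we have $u_1=1$. Take a node pair with phase vector $\mathbf u$. By (4), $\mathbf U_2\ne0$, so $\mu_1\le\mu_2\le N-1$. Theorem 2 then gives
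$$\dim_{\mathbb C}\mathcal V_{\mathbf u}=K(N-\mu_1)+K(N-\mu_2)=K(2N-M).$$
The set of such triples $(\mathbf u,\mathbf X,\mathbf Y)$ therefore has dimension at most
$$M-1+2K(2N-M)=2KN-\kappa .$$
Projecting to $\mathbf X$ shows that the aliased signals have codimension at least $\kappa$.

Part 1 is proved in Appendix A, and equality in part 2 in Appendix B. The last assertion follows from Theorem 1, since almost every signal is coprime. ∎

### 3.5. Uniqueness with three polarizers

Let $K=2$. Since $|F_{12}|^2=F_{11}F_{22}$, the real part of $\mathbf F[m]$ determines its imaginary part up to a sign. Thus $\mathbf X$ and $\mathbf Y$ have the same data for $r=3$ if and only if there are $I\subset\{1,\dots,M\}$ and $\mathbf u\in\mathbb T^M$ such that
$$\mathbf Y(t_m)=u_m\mathbf X(t_m)\quad(m\in I),\qquad\overline{\mathbf Y}(t_m)=u_m\mathbf X(t_m)\quad(m\notin I).\tag{6}$$
We handle these $2^M$ sign patterns by using two node pairs.

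**Lemma 2.** *Assume (6). Let $(A_1,A_2)$ and $(B_1,B_2)$ be node pairs for the nodes in $I$ and outside $I$, whose phase vectors are the corresponding parts of $\mathbf u$. Let their types be $(\mu_1,\mu_2)$ and $(\nu_1,\nu_2)$. Then there are vectors $\mathbf U_{jl}\in\mathcal P^2_{N-1-\mu_j-\nu_l}$ with real coefficients such that*
$$\mathbf X=\sum_{j,l=1}^2A_jB_l\mathbf U_{jl},\qquad\mathbf Y=\sum_{j,l=1}^2\overline A_jB_l\mathbf U_{jl}.\tag{7}$$

*Proof.* For $k=1,2$, set
$$\mathbf A=\begin{bmatrix}A_1&A_2\\\overline A_1&\overline A_2\end{bmatrix},\quad\mathbf B=\begin{bmatrix}B_1&B_2\\\overline B_1&\overline B_2\end{bmatrix},\quad\mathbf G_k=\begin{bmatrix}X_k&\overline Y_k\\Y_k&\overline X_k\end{bmatrix},$$
and
$$\mathbf C_k=\mathbf A^{-1}\mathbf G_k\mathbf B^{-\top}=-\frac{\operatorname{adj}(\mathbf A)\,\mathbf G_k\operatorname{adj}(\mathbf B)^\top}{4\,\Pi}.$$
Conjugation exchanges the rows of $\mathbf A$, the rows of $\mathbf B$, and both the rows and the columns of $\mathbf G_k$. Hence $\overline{\mathbf C}_k=\mathbf C_k$.

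For $m\in I$, the rows of $\operatorname{adj}\mathbf A(t_m)$ are multiples of $(u_m,-1)$, and $(u_m,-1)\mathbf G_k(t_m)=0$ by (6). For $m\notin I$, the rows of $\operatorname{adj}\mathbf B(t_m)$ are multiples of $(u_m,-1)$, and $\mathbf G_k(t_m)(u_m,-1)^\top=0$. The numerator thus vanishes at every node, and $\mathbf C_k$ is a polynomial matrix.

Its $(j,l)$ entry has degree at most
$$(|I|-\mu_j)+(N-1)+(M-|I|-\nu_l)-M=N-1-\mu_j-\nu_l .$$
Take this entry as the $k$-th component of $\mathbf U_{jl}$. The first column of $\mathbf G_k=\mathbf A\mathbf C_k\mathbf B^\top$ is (7). ∎

**Theorem 5 (All polarimetric designs).** *Fix any $M$ distinct nodes and any polarizers, with $r$ as in Proposition 1.*

1. *If $r=4$ and $3M\ge4N$, then for almost every $\mathbf X$ the only solutions of PPR are $e^{i\phi}\mathbf X$.*
2. *If $r=3$ and $3M\ge4N$, then for almost every $\mathbf X$ the only solutions are $e^{i\phi}\mathbf X$ and $e^{i\phi}\widetilde{\mathbf X}$.*
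3. *If $r\le2$ or $3M<4N$, then almost every $\mathbf X$ has a nontrivial ambiguity.*

*Proof.* Part 1 follows from Theorem 4.

For part 2, recall that $\widetilde{\mathbf X}$ becomes $\overline{\mathbf X}$ in the variable $t$. Let $\mathcal B$ be the set of pairs $(\mathbf X,\mathbf Y)$ with equal data, where $\mathbf X$ is coprime and $\mathbf Y$ is not a unimodular multiple of $\mathbf X$ or of $\overline{\mathbf X}$. Write such a pair as in (7).

If $\mu_2+\nu_1\ge N$, then $\mathbf U_{21}=\mathbf U_{22}=0$. So $\mathbf X=A_1\mathbf V$ and $\mathbf Y=\overline A_1\mathbf V$ for a polynomial vector $\mathbf V$. Coprimeness makes $A_1$ constant, and $\mathbf Y$ is a unimodular multiple of $\mathbf X$. If $\mu_1+\nu_2\ge N$, we similarly get $\mathbf X=B_1\mathbf V$ and $\mathbf Y=B_1\overline{\mathbf V}$ with $B_1$ constant, and $\mathbf Y$ is a unimodular multiple of $\overline{\mathbf X}$. Both cases are excluded, so
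$$\mu_2+\nu_1\le N-1,\qquad\mu_1+\nu_2\le N-1.\tag{8}$$
Adding these inequalities gives $M\le2N-2$.

Fix $I$ and two types satisfying (8). Put $a=\mu_2-\mu_1$, $b=\nu_2-\nu_1$ and $c=(a-1)_++(b-1)_+$. By Lemma 1, $\mathbf u$ lies in a set of dimension at most $M-c$. For each such $\mathbf u$, Lemma 2 and (8) bound the dimension of the set of pairs satisfying (6) by
$$2\sum_{j,l}(N-\mu_j-\nu_l)_+=8N-4M+2(\mu_2+\nu_2-N)_+ .$$
The last term is at most $c$, because
$$2(\mu_2+\nu_2-N)=a+b+M-2N\le(a-1)+(b-1).$$
Taking the finite union over $I$ and the types gives $\dim\mathcal B\le8N-3M$.

In $\mathcal B$ we have $\mathbf Y\neq 0$, since a coprime signal has nonzero data, and the global phase of $\mathbf Y$ is free. The projection of $\mathcal B$ to $\mathbf X$ therefore has dimension at most $8N-3M-1<4N$. This proves part 2.

For part 3 with $r\le2$, use the signals $(X_1,e^{i\phi}X_2)^\top$. If $3M<4N$, Theorem 4 gives, for almost every $\mathbf X$, a signal with the same spectral matrices that is not of the form $e^{i\phi}\mathbf X$. It is not of the form $e^{i\phi}\widetilde{\mathbf X}$ either when $\operatorname{Im}F_{12}[1]\ne0$, which holds almost everywhere. ∎

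**Corollary 1.** *Measure $|X_1|^2$, $|X_2|^2$ and $|X_1+X_2|^2$ at any $\lceil4N/3\rceil$ nodes, and $|X_1+iX_2|^2$ at one of them. These intensities, at most $4N+3$ in number, determine almost every signal.*

*Proof.* The last intensity gives $\operatorname{Im}F_{12}$ at one node. This number is almost everywhere nonzero, and it changes sign under conjugate reflection. ∎

By [11, Theorem 1.2], for $d\ge2$ no family of at most $2d-1$ intensities $|\langle\mathbf x,\mathbf f_j\rangle|^2$ determines almost every $\mathbf x\in\mathbb C^d$. Taking $d=2N$ shows that Corollary 1 is within three measurements of the optimum over all designs, polarimetric or not.

## 4. Solving undersampled PPR: an algebraic method

We return to the variable $z$, with $K=2$, $r=4$ and $M\le2N-2$. The Sylvester methods of [1] take $\boldsymbol\Gamma_{\mathbf X}$ as input, and interpolation no longer provides it. We recover it by using the rank-one structure, which supplies one extra linear equation per node.

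### 4.1. Reconstruction of the correlation polynomial

Put $L=2N-1-M$ and $\Omega(z)=\prod_m(z-z_m)$. Let $\boldsymbol\Gamma_0$ be the matrix polynomial of degree less than $M$ that takes the value $z_m^{N-1}\mathbf F[m]$ at each $z_m$. Then
$$\boldsymbol\Gamma_{\mathbf X}=\boldsymbol\Gamma_0+\Omega\,\boldsymbol\Delta,\qquad\boldsymbol\Delta\in\mathcal P_{L-1}^{2\times2}.$$
Differentiating the identity $\det\boldsymbol\Gamma_{\mathbf X}=0$ gives $\operatorname{Tr}(\operatorname{adj}(\boldsymbol\Gamma_{\mathbf X})\boldsymbol\Gamma_{\mathbf X}')=0$. At the nodes, this reads
$$\operatorname{Tr}\big(\operatorname{adj}(\mathbf F[m])\,\boldsymbol\Delta(z_m)\big)=-\frac{\operatorname{Tr}\big(\operatorname{adj}(\mathbf F[m])\,\boldsymbol\Gamma_0'(z_m)\big)}{\Omega'(z_m)},\qquad 1\le m\le M.\tag{9}$$
These are $M$ linear equations in the $4L$ coefficients of $\boldsymbol\Delta$, and they depend only on the data. Up to the order and signs of its columns, the matrix of the system is
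$$\mathbf E=\big[z_m^jF_{kl}[m]\big]\in\mathbb C^{M\times4L},$$
with rows indexed by $m$ and columns by $0\le j<L$ and $k,l\in\{1,2\}$.

### 4.2. Algorithm and recovery guarantee

**Algorithm 1.**

1. Compute $\boldsymbol\Gamma_0$, solve (9), and set $\boldsymbol\Gamma=\boldsymbol\Gamma_0+\Omega\boldsymbol\Delta$.
2. Find a nonzero $\mathbf V\in\mathcal P_{N-1}^2$ with $\Gamma_{21}V_1=\Gamma_{11}V_2$.
3. Rescale $\mathbf V$ so that its squared coefficient norm equals the coefficient of $z^{N-1}$ in $\operatorname{Tr}\boldsymbol\Gamma$.

Steps 2 and 3 are the right-kernel Sylvester method of [1]. The total cost is $O(N^3)$ arithmetic operations.

**Theorem 6.** *Fix any $M\le2N-2$ distinct nodes.*

1. *If $\mathbf E$ has rank $4L$, then $\mathbf X$ is not aliased and step 1 returns $\boldsymbol\Gamma_{\mathbf X}$. If $\mathbf X$ is also coprime, Algorithm 1 returns it up to global phase.*
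2. *If $M\ge\frac45(2N-1)$, both conditions hold for almost every $\mathbf X$.*

*Proof.* Every signal with the given data yields a solution of (9). Full column rank therefore determines $\boldsymbol\Gamma_{\mathbf X}$. If $\mathbf X$ is coprime, then $X_1\ne0$, and the equation in step 2 reduces to $X_2V_1=X_1V_2$. Its solutions are the constant multiples of $\mathbf X$, and step 3 fixes the modulus of the constant.

The assumption in part 2 is equivalent to $M\ge4L$. It gives $5L\le2N-1$, so $2L\le N-1$. After scaling the rows, the entries of $\mathbf E$ are $z_m^jX_k(z_m)\widetilde X_l(z_m)$. The determinant of the first $4L$ rows is a polynomial in the coefficients of $\mathbf X$ and their conjugates.

If this determinant vanished for every $\mathbf X$, it would still vanish after replacing $\widetilde{\mathbf X}$ by an independent $\mathbf W\in\mathcal P_{N-1}^2$. But for $\mathbf X=(1,z^L)^\top$ and $\mathbf W=(1,z^{2L})^\top$, the columns are $(z_m^n)_m$ with $0\le n<4L$. They form an invertible Vandermonde matrix. The determinant is therefore nonzero almost everywhere. ∎

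## 5. Conclusion

Twofold oversampling is needed to interpolate the correlations, but a typical polarized signal is identified well before that point. The two-term factorization describes every ambiguity at every sampling rate. It gives the exact threshold $M\ge4N/3$, for any frequencies and for three or four independent polarizers. It also extends the GCD criterion to every fixed signal observed at sufficiently many generic frequencies.

Several questions remain open. We do not know a polynomial-time method throughout the range $4N/3\le M<\frac45(2N-1)$, nor whether Theorem 3 has an analogue for three polarizers. The behavior of Algorithm 1 under noise has not been studied here.

## Appendix A. Proof of Theorem 4, part 1

Let $\kappa\le0$. Almost every signal is coprime, so by Theorem 1 it suffices to show that the determined signals have measure zero. Suppose not. Being semialgebraic, their set then contains a nonempty open set $\mathcal O$ of nonzero signals. Choose $\mathbf X\in\mathcal O$ with $\mathbf X(z_m)\ne0$ for all $m$, and define
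$$\mathcal L=\{\mathbf Y\in\mathcal P_{N-1}^K:\ \mathbf Y(z_m)\in\mathbb C\,\mathbf X(z_m)\text{ for all }m\}.$$
Write $\mathbf Y(z_m)=\ell_m(\mathbf Y)\mathbf X(z_m)$, where $\ell_m$ is a linear form on $\mathcal L$. On this space the data are equivalent to the $M$ numbers $|\ell_m(\mathbf Y)|^2$.

The complex dimension $d$ of $\mathcal L$ is at least $KN-(K-1)M$, so $\kappa\le0$ gives $M\le2d-1$. We also have $d\ge2$. Otherwise $M=1$, and then $d\ge K(N-1)+1\ge3$. We are thus in the situation of [11, Theorem 1.2], whose parity argument we recall.

If all the $\ell_m$ vanish at some $\mathbf V\ne0$, then $\mathbf X+\mathbf V$ has the same data as $\mathbf X$ and is not a multiple of it, a contradiction. Otherwise,
$$f([\mathbf Y])=\frac{(|\ell_m(\mathbf Y)|^2)_m}{\sum_m|\ell_m(\mathbf Y)|^2}$$
is a smooth map on the projective space of $\mathcal L$, which is a compact manifold of dimension $2d-2\geq 2$. It takes values in an affine space of dimension $M-1$, which we embed in $\mathbb R^{2d-2}$.

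The points $[\mathbf Y]$ with $\mathbf Y\in\mathcal O\cap\mathcal L$ form a nonempty open set, and each is alone in its fiber. By invariance of domain their image is open, and by Sard's theorem it contains a regular value. This value has exactly one preimage. A point outside the compact image of $f$ is a regular value with none. This contradicts the fact that all regular fibers have the same parity [17, §4]. ∎

## Appendix B. Exact codimension in Theorem 4

Let $\kappa\ge1$ and $M\le2N-2$. Put $\delta=M-N$. These assumptions give
$$1\le\delta\le N-2,\qquad\min(K\delta,N-1)\ge M/2.\tag{10}$$

Let $\mathcal U\subset\mathbb T^M$ be the open set on which the $KM$ equations (1) are linearly independent. The triples $(\mathbf u,\mathbf X,\mathbf Y)$ with $\mathbf u\in\mathcal U$ and $(\mathbf X,\mathbf Y)\in\mathcal V_{\mathbf u}$ form a smooth vector bundle $\mathcal W$, of dimension
$$M+2K(2N-M)=2KN-\kappa+1 .$$

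*Aliased triples are dense.* Let $\mathcal W^*\subset\mathcal W$ be the open set where $\boldsymbol\Gamma_{\mathbf X}\ne\boldsymbol\Gamma_{\mathbf Y}$. A type with $\mu_2\ge N$ has $\mu_2-\mu_1\ge2$. By Lemma 1, almost every $\mathbf u$ therefore has a node pair with $\mu_2\le N-1$. For such a $\mathbf u$, take $\mathbf U_1,\mathbf U_2$ to be two distinct coordinate vectors in (4). This shows that the real polynomial map $\boldsymbol\Gamma_{\mathbf X}-\boldsymbol\Gamma_{\mathbf Y}$ is not identically zero on $\mathcal V_{\mathbf u}$. Hence $\mathcal W^*$ is dense in $\mathcal W$.

It now suffices to find one point of $\mathcal W$ where the differential of the projection to $\mathbf X$ has a kernel of dimension at most one. The same bound then holds at nearby points of $\mathcal W^*$, so the projection of $\mathcal W^*$ has dimension at least $2KN-\kappa$.

*Choice of a point.* In the variable $z$, take
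$$Y_k=z^{n_k},\qquad n_k=\min\{(k-1)\delta,\ N-1-\delta\},\qquad\mathbf X=z^\delta\mathbf Y,\qquad u_m=z_m^{-\delta}.$$
We have $\mathbf u\in\mathcal U$, because $\mathcal P_{N-1}+z^\delta\mathcal P_{N-1}=\mathcal P_{M-1}$. A tangent vector in the kernel of the projection consists of real numbers $\tau_m$ and a vector $\dot{\mathbf Y}\in\mathcal P_{N-1}^K$ such that
$$\dot{\mathbf Y}(z_m)=i\tau_m\mathbf Y(z_m),\qquad1\le m\le M.$$

Set $w_m=\prod_{l\ne m}(z_m-z_l)^{-1}$ and $\sigma_j=\sum_mw_m\tau_mz_m^j$. Lagrange interpolation gives $\sum_mw_mH(z_m)=0$ for every $H\in\mathcal P_{M-2}$. Taking $H=z^s\dot Y_k$ with $0\le s<\delta$, we obtain $\sigma_{n_k+s}=0$. The indices $n_k+s$ cover all $0\le j<\min(K\delta,N-1)$. By (10), $\sigma_j=0$ for $0\le j<M/2$.

Since the nodes lie on $\mathbb T$, we have $\overline w_m=c\,z_m^{M-2}w_m$ with $c=(-1)^{M-1}\prod_lz_l$. The $\tau_m$ are real, so $\overline\sigma_j=c\,\sigma_{M-2-j}$. Hence $\sigma_j=0$ for all $0\le j\le M-2$.

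The kernel of the $(M-1)\times M$ Vandermonde matrix is spanned by $(w_m)_m$. All the $\tau_m$ therefore equal one real number $\tau$, and $\dot{\mathbf Y}=i\tau\mathbf Y$ because $M\ge N$. The kernel has dimension one, as required. ∎
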